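# A short proof of identifiability and consistency for the covariance of linearly predictable fragmented functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the two theorems of Delaigle, Hall, Huang and Kneip (2021) on recovering a continuous covariance function from its values near the diagonal, under linear predictability conditions. We deduce all parts of both theorems from one pointwise inequality, proved by induction from the bound $2|xy|\le\lambda x^2+y^2/\lambda$. The estimation error is controlled in $L_2$, which is stronger than the original $L_1$ conclusion. The original statements need two amendments, and we show by counterexamples that they fail otherwise. First, the recursion for the error constant must be modified, although it is unchanged when each interval is predicted from the preceding one or when the prediction constants are at least one. Second, the basis must approximate the eigenfunctions in $L_4$. This holds for the trigonometric basis and is necessary for consistency.

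**Keywords:** identification, incomplete functional data, linear prediction, positive semidefinite completion, tensor product.

## 1 Introduction

We study the recovery of the covariance function $K$ of a random curve $X$ on an interval $\mathcal I$, when each sampled curve is recorded only on a short subinterval. Such data give direct information about $K$ on a neighbourhood $\mathcal S$ of the diagonal of $\mathcal S_0=\mathcal I\times\mathcal I$. The rest of $K$ has to be extrapolated.

Delaigle, Hall, Huang and Kneip (2021), hereafter DHHK, assumed that $X$ can be predicted linearly from one subinterval to another. Their Theorem 1 bounds the distance between $K$ and any covariance function that agrees with it on $\mathcal S$. Their Theorem 2 shows that a positive semidefinite series fit to a pilot estimator on $\mathcal S$ is consistent on $\mathcal S_0$ when the prediction errors can be made arbitrarily small. Under a stronger condition of exact prediction, it also retains the rate of the pilot estimator.

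Other approaches use different structure. Descary and Panaretos (2019) worked with analytic covariances of finite rank, and Lin et al. (2021) with identifiable families satisfying a compactness condition. Bishop and Yu (2014) and Zhang and Chen (2017) aligned low rank factors of overlapping blocks. Waghmare and Panaretos (2022) characterised unique completion from a finite union of overlapping squares by the vanishing of Schur complements, that is, of residual covariances. For matrices, the use of null vectors of observed blocks to constrain all completions is known as facial reduction; see Drusvyatskiy et al. (2015).

In this work we treat identification and estimation together. For an arbitrary covariance function $L$, we bound $|L-K|$ at each point outside $\mathcal S$ by a constant plus a multiple of the error made on $\mathcal S$. Taking $L=K$ on $\mathcal S$ gives Theorem 1 of DHHK, and taking $L$ to be their estimator gives Theorem 2, both with the amendments described in the abstract. The proof of the bound is a single finite induction. It needs no auxiliary process, matrix inverse, eigenvector perturbation or compactness argument, and it uses none of the lemmas of DHHK.

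The predictability conditions, and the idea of accumulating errors along a sequence of intervals, are due to DHHK. The principle that a small residual variance restricts every completion is common to several of the works above. Our contribution is the pointwise bound, linear in the error on $\mathcal S$, which reduces the five assertions of the two theorems to one calculation. We refer throughout to the manuscript version of DHHK. We have not been able to consult the proofs in its supplementary file, so we make no line by line comparison with them. In the special case where $L=K$ on $\mathcal S$, our induction may well be close to theirs.

We introduce the notation and the estimator in section 2. In section 3 we state the pointwise bound and the identifiability theorem, and in section 4 the properties of the estimator. The proofs are in Appendix A. The counterexamples, which the proofs do not use, are in Appendix B.

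## 2 Model and methodology

### 2.1 Model and notation

Let $\mathcal I$ be a compact interval of length $|\mathcal I|$, and let $\mathcal S\subset\mathcal S_0$ be measurable and symmetric. The process $X$ is continuous, with mean $\mu$ and continuous covariance function $K$. Put $\Theta_0=\sup_tK(t,t)^{1/2}$ and $(v\otimes v)(s,t)=v(s)v(t)$.

We use Mercer's theorem (see Hsing and Eubank, 2015): a continuous covariance function on $\mathcal S_0$ is the uniformly convergent sum of its eigenexpansion, and the eigenfunctions with positive eigenvalues are continuous. In particular,
$$K=\sum_r\theta_r\,\phi_r\otimes\phi_r ,$$
where the sum is over the eigenvalues $\theta_r>0$.

By a *covariance function* we mean any finite or countable sum $L=\sum_rv_r\otimes v_r$, with measurable $v_r$, such that $L(t,t)$ is finite for all $t$ and square integrable. This includes all continuous covariance functions, by Mercer's theorem. We measure errors on $\mathcal S$ by the seminorm
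$$\|f\|_*=\Big\{\iint_{\mathcal S}f(s,t)^2\,ds\,dt+\int_{\mathcal I}f(t,t)^2\,dt\Big\}^{1/2}.$$
The usual $L_q$ norm, on $\mathcal I$ or on all of $\mathcal S_0$, is denoted by $\|\cdot\|_q$.

### 2.2 Method for estimating the covariance

Let $\hat K$ be an estimator of $K$ on $\mathcal S$, and let $\psi_1,\psi_2,\ldots$ be linearly independent functions forming a complete basis of $L_2(\mathcal I)$. Write $\mathcal K_p$ for the set of finite sums $\sum_kv_k\otimes v_k$ with each $v_k$ in the span of $\psi_1,\ldots,\psi_p$. Equivalently, $\mathcal K_p$ consists of the functions $\sum_{i,j\le p}a_{ij}\psi_i(s)\psi_j(t)$ whose coefficient matrix is positive semidefinite.

The estimator $\tilde K_p$ of DHHK is any minimiser of $\|\hat K-L\|_*$ over $L\in\mathcal K_p$. The approximation error of the basis is
$$a_p=\inf_{L\in\mathcal K_p}\|L-K\|_* .$$

## 3 Identifiability

### 3.1 Basic setup

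The following notion is Definition 3.1 of DHHK.

**Definition 3.1.** Let $J,J'\subset\mathcal I$ be intervals, $D>0$ and $\epsilon\ge0$. The variables $X(t)$, $t\in J'$, are *linearly $(D,\epsilon)$-predictable from $J$* if there are measurable functions $\ell_t$ on $J$, bounded uniformly in $t\in J'$, such that for all $t\in J'$,
$$\int_J|\ell_t(u)|\,du\le D,\qquad \operatorname{Var}\Big[X(t)-\int_J\ell_t(u)\{X(u)-\mu(u)\}\,du\Big]\le\epsilon^2 .$$

Fix a partition of $\mathcal I$ into intervals $J_0,\ldots,J_Q$, with $Q\ge1$. We consider two conditions.

**(P)** For $k=1,\ldots,Q$ there are $k^*\in\{0,\ldots,k-1\}$ and $D_k>0$ such that $(J_k\cup J_{k^*})^2\subset\mathcal S$ and the $X(t)$, $t\in J_k$, are linearly $(D_k,\epsilon_k)$-predictable from $J_{k^*}$.

**(E)** For $k=1,\ldots,Q$ there is $k^*\in\{0,\ldots,k-1\}$ such that $(J_k\cup J_{k^*})^2\subset\mathcal S$. Moreover, for some $D>0$, the $X(t)$, $t\in\mathcal I$, are linearly $(D,0)$-predictable from each of $J_0,\ldots,J_{Q-1}$.

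Condition (P) is the hypothesis of Theorems 1.a and 2.b of DHHK. Condition (E) is that of their Theorem 2.a, and it implies (P) with all $\epsilon_k=0$. Under either condition, $\mathcal S$ contains every square $J_k^2$, and hence the diagonal.

Under (P), define
$$C_0=0,\qquad C_j=D_j\max_{j^*\le i<j}C_i+2\Theta_0\epsilon_j\quad(1\le j\le Q),\qquad C=\max_jC_j. \tag{3.1}$$
Under (E) we have $C=0$.

DHHK have $C_{j-1}$ in place of the maximum in (3.1). The two recursions are identical if $j^*=j-1$ for all $j$. They are also identical if all $D_j\ge1$, since the $C_j$ are then nondecreasing. Without some such restriction, their Theorems 1.a and 2.b are false as stated; see section B.1.

### 3.2 Main identifiability results

Given a covariance function $L$, put $\Delta=L-K$ and
$$w(t)=|\Delta(t,t)|+\int_{\{u:\,(t,u)\in\mathcal S\}}|\Delta(t,u)|\,du+\|\Delta\|_* . \tag{3.2}$$
The function $w$ depends only on the values of $\Delta$ on $\mathcal S$. The next proposition shows that, up to the constant $C$, it controls $\Delta$ everywhere else.

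**Proposition 1.** *Assume either (P) with all $\epsilon_k>0$, or (E). There is a finite constant $M$, not depending on $L$, such that for every covariance function $L$,*
$$|\Delta(t,s)|\le C+M\{w(t)+w(s)\}\qquad\text{for all }(t,s)\in\mathcal S_0\setminus\mathcal S, \tag{3.3}$$
*and*
$$\|L-K\|_2\le C|\mathcal I|+M\|L-K\|_* . \tag{3.4}$$

When $w$ vanishes we obtain Theorem 1 of DHHK, with the constants (3.1).

**Theorem 1.** *Let $L$ be a covariance function equal to $K$ on $\mathcal S$.*

*a) If (P) holds for some $\epsilon_1,\ldots,\epsilon_Q\ge0$, then $\sup_{\mathcal S_0}|L-K|\le C$.*

*b) If (P) holds for all $\epsilon_1,\ldots,\epsilon_Q>0$, then $L=K$ on $\mathcal S_0$.*

In part b), the constants $D_k$ and the indices $k^*$ may depend on the $\epsilon_k$.

## 4 Theoretical properties of the estimator

Like DHHK, we assume that for some $\kappa>0$,
$$\|\hat K-K\|_*=O_P(n^{-\kappa/2}). \tag{4.1}$$
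They also take $p=p(n)$ large enough for the approximation error to be negligible, which we make explicit as $a_{p(n)}=O(n^{-\kappa/2})$. Such a choice is possible under the following condition.

**(B)** Each $\phi_r$ is a limit in $L_4(\mathcal I)$ of finite linear combinations of the $\psi_j$.

Condition (B) holds for every $K$ if the span of the $\psi_j$ is dense in $L_4(\mathcal I)$. This covers the Legendre basis, the trigonometric basis, and the trigonometric basis with an added linear function that DHHK use in practice.

**Theorem 2.** *Assume (4.1) and (B). Then $a_p\downarrow0$ as $p\to\infty$. If $p=p(n)$ is large enough that $a_p=O(n^{-\kappa/2})$, the following hold.*

*a) Under (E), $\|\tilde K_p-K\|_2=O_P(n^{-\kappa/2})$.*

*b) If (P) holds for some $\epsilon_1,\ldots,\epsilon_Q>0$, then $\|\tilde K_p-K\|_2\le C|\mathcal I|+R_n$, where $R_n=O_P(n^{-\kappa/2})$.*

*c) If (P) holds for all $\epsilon_1,\ldots,\epsilon_Q>0$, then $\|\tilde K_p-K\|_2\to0$ in probability. For this part it suffices that $p(n)\to\infty$.*

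Since $\iint_{\mathcal S_0}|f|\le|\mathcal I|\,\|f\|_2$, the three parts imply the conclusions (4.2), (4.3) and (4.4) of DHHK. In particular, the leading term in their (4.3) is $C|\mathcal I|^2$, with $C$ as at (3.1).

The statement in DHHK asks only for completeness of the basis in $L_2$. This is not enough, because the diagonal term of the fitting criterion involves fourth powers of the functions $v_k$. The next result shows that (B) excludes only cases in which the estimator is inconsistent.

**Proposition 2.** *Assume (4.1). If (B) fails, there is $c>0$ such that $P(\|\tilde K_p-K\|_1\ge c)\to1$ for every choice of $p(n)$. Condition (B) can fail for a complete orthonormal basis of polynomials and a process satisfying (E).*

## A Proofs

### A.1 Proof of Proposition 1

Let $B\ge1$ be a common bound for all the functions $|\ell_t|$. In this proof, the constants in $O(\cdot)$ depend only on $|\mathcal I|$, $Q$, $B$, $\Theta_0$ and the $\epsilon_k$. By the Cauchy–Schwarz inequality, $\|w\|_2=O(\|\Delta\|_*)$. Since $\|\Delta\|_*\le w(x)$, it follows that
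$$\iint_{\mathcal S}|\Delta|\le\int_{\mathcal I}w=O\{w(x)\}\qquad\text{for every }x\in\mathcal I. \tag{A.1}$$
Inequality (3.4) follows from (3.3) by taking $L_2$ norms in
$$|\Delta(t,s)|\le C+|\Delta(t,s)|1_{\mathcal S}(t,s)+M\{w(t)+w(s)\}$$
and enlarging $M$. It remains to prove (3.3). We may assume that $\Theta_0>0$, since otherwise $\Delta=L$ and $2|\Delta(t,s)|\le\Delta(t,t)+\Delta(s,s)$.

*The elementary inequality.* Let $\alpha$ and $\beta$ be linear combinations of evaluations $\delta_x:v\mapsto v(x)$ and of integrals against bounded functions. For a kernel $F$, let $F(\alpha,\beta)$ be the result of applying $\alpha$ to its first argument and $\beta$ to its second.

If $L=\sum_rv_r\otimes v_r$, then $L(\alpha,\beta)=\sum_r\alpha(v_r)\beta(v_r)$. The interchange of sum and integrals is justified by $\sum_r|v_r(s)v_r(t)|\le\{L(s,s)L(t,t)\}^{1/2}$. Therefore, for every $\lambda>0$,
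$$2|L(\alpha,\beta)|\le\lambda L(\alpha,\alpha)+\lambda^{-1}L(\beta,\beta),$$
and the same is true of $K$. Adding the two inequalities and using $L=K+\Delta$ gives
$$|\Delta(\alpha,\beta)|\le\lambda K(\alpha,\alpha)+\lambda^{-1}K(\beta,\beta)+\tfrac12\lambda|\Delta(\alpha,\alpha)|+\tfrac12\lambda^{-1}|\Delta(\beta,\beta)|. \tag{A.2}$$

*The induction.* We show, by induction on $j$, that
$$|\Delta(t,s)|\le C_j+O\{w(t)+w(s)\}\quad\text{if }t\in J_j,\ s\in J_0\cup\dots\cup J_j,\ (t,s)\notin\mathcal S. \tag{A.3}$$
By symmetry, this gives (3.3).

There is nothing to prove if $s\in J_j$, because $J_j^2\subset\mathcal S$. This settles $j=0$. So let $t\in J_j$ and $s\in J_i$ with $i<j$, and put $J=J_{j^*}$ and $c=\max_{j^*\le h<j}C_h$. Define the predictor and the residual at $t$ by
$$m_t(v)=\int_J\ell_t(u)v(u)\,du,\qquad\rho_t=\delta_t-m_t .$$
Predictability says that $K(\rho_t,\rho_t)\le\epsilon_j^2$. We bound the two terms in
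$$\Delta(t,s)=\Delta(m_t,\delta_s)+\Delta(\rho_t,\delta_s). \tag{A.4}$$

*The first term.* For $u\in J$, the induction hypothesis with index $\max(j^*,i)$ yields
$$|\Delta(u,s)|\le c+|\Delta(u,s)|1_{\mathcal S}(u,s)+O\{w(u)+w(s)\}.$$
Integrating and using (A.1), we obtain, for any $\ell$ with $|\ell|\le B$,
$$\int_J|\ell(u)\Delta(u,s)|\,du\le c\int_J|\ell|+O\{w(s)\}. \tag{A.5}$$
In particular, $|\Delta(m_t,\delta_s)|\le D_jc+O\{w(s)\}$. It now suffices to show that
$$|\Delta(\rho_t,\delta_s)|\le2\Theta_0\epsilon_j+O\{w(t)+w(s)\}. \tag{A.6}$$
For this, note that $\{t\}\times J$ and $J\times J$ lie in $\mathcal S$, so that by (A.1),
$$|\Delta(\rho_t,\rho_t)|\le|\Delta(t,t)|+2B\int_J|\Delta(t,u)|\,du+B^2\iint_{J\times J}|\Delta|=O\{w(t)\}. \tag{A.7}$$

*The second term under (P).* Apply (A.2) with $\alpha=\rho_t$, $\beta=\delta_s$ and $\lambda=\Theta_0/\epsilon_j$. The two terms involving $K$ sum to at most $\lambda\epsilon_j^2+\lambda^{-1}\Theta_0^2=2\Theta_0\epsilon_j$. The other two are $O\{w(t)+w(s)\}$, by (A.7) and $|\Delta(s,s)|\le w(s)$. This proves (A.6).

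*The second term under (E).* Here $c=\epsilon_j=0$. Since $j^*\le Q-1$, the point $s$ also has a predictor $m_s$ on $J$, with residual $\rho_s=\delta_s-m_s$, and $K(\rho_t,\rho_t)=K(\rho_s,\rho_s)=0$.

Taking $\ell=1$ in (A.5) gives $\int_J|\Delta(s,u)|\,du=O\{w(s)\}$. Hence (A.7) holds with $s$ in place of $t$, and (A.2) with $\lambda=1$ gives
$$|\Delta(\rho_t,\rho_s)|=O\{w(t)+w(s)\}.$$
Also,
$$|\Delta(\rho_t,m_s)|\le B\int_J|\Delta(t,u)|\,du+B^2\iint_{J\times J}|\Delta|=O\{w(t)\}.$$
Since $\delta_s=\rho_s+m_s$, these two bounds prove (A.6). ∎

### A.2 Proof of Theorem 1

Since $L=K$ on $\mathcal S$, we have $w\equiv0$. If all $\epsilon_k>0$, part a) is (3.3). Otherwise, apply (3.3) with $\epsilon_k+\gamma$ in place of $\epsilon_k$ and the same $D_k$, and let $\gamma\downarrow0$.

For part b), it is enough to show that $C$ can be made arbitrarily small. The requirement in (P) for index $k$ involves only $k^*$, $D_k$ and $\epsilon_k$, so these can be chosen separately for each $k$. We may always enlarge $D_k$ so that $D_k\ge1$, and then
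$$C=\sum_{i=1}^Q2\Theta_0\,\epsilon_i\prod_{k=i+1}^QD_k .$$
Given $\gamma>0$, choose $\epsilon_Q,\epsilon_{Q-1},\ldots,\epsilon_1$ in this order, fixing $D_i$ after each choice of $\epsilon_i$. When $\epsilon_i$ is chosen, the product that multiplies it is already fixed. Each summand can therefore be made at most $\gamma/Q$, and then $C\le\gamma$. ∎

### A.3 Proof of Theorem 2

The sets $\mathcal K_p$ increase with $p$, so $a_p$ is nonincreasing. By Mercer's theorem, the finite sums $\sum_{r\le q}\theta_r\phi_r\otimes\phi_r$ converge to $K$ in $\|\cdot\|_*$. By Hölder's inequality,
$$\|u\otimes u-v\otimes v\|_*\le\text{const}\cdot\|u-v\|_4\,(\|u\|_4+\|v\|_4).$$
Under (B), each of these finite sums is therefore a $\|\cdot\|_*$-limit of elements of $\bigcup_p\mathcal K_p$. Thus $a_p\downarrow0$.

As $\tilde K_p$ is a minimiser, $\|\tilde K_p-\hat K\|_*\le a_p+\|\hat K-K\|_*$. Consequently,
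$$\|\tilde K_p-K\|_*\le a_p+2\|\hat K-K\|_* . \tag{A.8}$$
Inserting this in (3.4) gives
$$\|\tilde K_p-K\|_2\le C|\mathcal I|+M\big(a_p+2\|\hat K-K\|_*\big).$$
With (4.1), this proves b). It also proves a), where $C=0$. For c), fix the $\epsilon_k$ as in section A.2 so that $C|\mathcal I|$ is as small as desired. The constant $M$ is then fixed, and the remaining term tends to zero in probability. ∎

## B Why the two amendments are needed

### B.1 The recursion for the error constant

Let $\mathcal I=[0,5]$ and $\mathcal S=\bigcup_{i=0}^3[i,i+2]^2$, which contains the band $|s-t|\le1$. From left to right, take
$$J_3=[0,1),\quad J_0=[1,2),\quad J_1=[2,3),\quad J_2=[3,4),\quad J_4=[4,5],$$
with $1^*=0$, $2^*=1$, $3^*=0$ and $4^*=2$.

Let $h_i$ be the tent function of height one supported on $[i,i+1]$. For $0<\gamma<1$, put $f=\gamma h_3+h_4$ and $X=\xi h_1+\xi'f$, where $\xi$ and $\xi'$ are independent standard normal variables. Then $\Theta_0=1$. The covariance functions
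$$K=h_1\otimes h_1+f\otimes f,\qquad L=(h_1+f)\otimes(h_1+f)$$
agree on $\mathcal S$, and $\sup|L-K|=1$.

Use the zero predictor on $J_1$, $J_2$ and $J_3$, and take $\ell_t(u)=2h_4(t)/\gamma$ for $t\in J_4$ and $u\in J_2$. Then (P) holds with
$$(D_k,\epsilon_k)_{k=1}^4=(1,0),\ (1,\gamma),\ (\gamma,0),\ (2/\gamma,0).$$
The recursion $C_j=D_jC_{j-1}+2\Theta_0\epsilon_j$ gives the values $0,\,2\gamma,\,2\gamma^2,\,4\gamma$. For $\gamma<1/4$ their maximum is less than one, which contradicts Theorem 1.a as stated in DHHK.

The same example applies to their Theorem 2.b. Take $\hat K=K$ on $\mathcal S$, and take the basis consisting of $\psi_1=h_1+f$ followed by the monomials. Then $L$ minimises the fitting criterion for every $p$, and $\|L-K\|_1\ge1/2$. The leading term of the stated bound is $100\gamma$, which is smaller when $\gamma<1/200$. By continuity, it remains smaller when the vanishing $\epsilon_k$ are replaced by sufficiently small positive numbers.

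### B.2 Proof of Proposition 2

Let $V$ be the set of finite linear combinations of the $\psi_j$ that belong to $L_4$. Suppose that some $\phi_r$ lies outside the $L_4$ closure of $V$. By the Hahn–Banach theorem, there is $g\in L_{4/3}$ that annihilates $V$ and has $\int g\phi_r\ne0$. Put $G=g\otimes g$. Then
$$b:=\iint KG=\sum_r\theta_r\Big(\int g\phi_r\Big)^2>0 .$$
On the other hand, $\tilde K_p=\sum_kv_k\otimes v_k$ has a square integrable diagonal. Each $v_k$ therefore belongs to $V$, and $\iint\tilde K_pG=0$.

Every covariance function satisfies $L(s,t)^4\le L(s,s)^2L(t,t)^2$, and so $\|L\|_4\le\|L\|_*$. By (A.8), (4.1) and $a_p\le\|K\|_*$, we have
$$\|\tilde K_p-K\|_4\le A:=3\|K\|_*+1$$
with probability tending to one. Choose a bounded nonzero $G'$ with $\|G-G'\|_{4/3}\le b/(2A)$. On the same event, Hölder's inequality gives
$$b=\iint(K-\tilde K_p)\,G\le\|G'\|_\infty\|\tilde K_p-K\|_1+b/2 .$$
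This proves the first assertion, with $c=b/(2\|G'\|_\infty)$.

For the second, let $\mathcal I=[0,1]$ and $X(t)=\xi$, a standard normal variable. Then $K\equiv1$ and $\phi_1\equiv1$. Take a partition into intervals of positive length satisfying the inclusions in (E). Condition (E) then holds, with $\ell_t=1/|J_k|$ on $J_k$.

Let the $\psi_j$ be obtained by orthonormalising the polynomials $(2j+1)t^j-1$, $j\ge1$. The function $g(t)=t^{-1/2}$ belongs to $L_{4/3}$ and annihilates all of them, whereas $\int g\phi_1=2$. Hence (B) fails.

This basis is nevertheless complete in $L_2$. Suppose that $f\in L_2$ is orthogonal to it, and put $d=\int f$. Then $\int t^jf(t)\,dt=d/(2j+1)$ for all $j\ge0$, so all moments of the integrable function $f-dg/2$ vanish. By the Weierstrass theorem, $f=dg/2$ almost everywhere. Since $g\notin L_2$, this forces $d=0$ and $f=0$. ∎

## References

Bishop, W. E. and Yu, B. M. (2014). Deterministic symmetric positive semidefinite matrix completion. *Advances in Neural Information Processing Systems*, 27.

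Delaigle, A., Hall, P., Huang, W. and Kneip, A. (2021). Estimating the covariance of fragmented and other related types of functional data. *Journal of the American Statistical Association*, 116, 1383–1401.

Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. *Biometrika*, 106, 145–160.

Drusvyatskiy, D., Pataki, G. and Wolkowicz, H. (2015). Coordinate shadows of semidefinite and Euclidean distance matrices. *SIAM Journal on Optimization*, 25, 1160–1178.

Hsing, T. and Eubank, R. (2015). *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators*. Wiley.

Lin, Z., Wang, J.-L. and Zhong, Q. (2021). Basis expansions for functional snippets. *Biometrika*, 108, 709–726.

Waghmare, K. G. and Panaretos, V. M. (2022). The completion of covariance kernels. *Annals of Statistics*, 50, 3281–3306.

Zhang, A. and Chen, K. (2017). Nonparametric covariance estimation for mixed longitudinal studies, with applications in midlife women's health. arXiv:1711.00101.
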